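\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}

\title{Data-Driven Certificate Guarantees\\ by Averaging over Sample Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rickard, Abate and Margellos learn reachability, safety and reach-while-avoid certificates from sampled trajectories, and bound the probability of failure on a new trajectory in terms of the size of a compression set. Their proof relies on a theorem of Campi and Garatti about the probability that a compression set changes. We give a short, self-contained proof of the same guarantee, with the same risk level and under fewer assumptions. Each split of the samples into a training part and a test part gives a score with mean at most one. A compression set forces many of these splits to return the learned certificate and pass the test. Counting those splits and applying Markov's inequality to the average score proves the result. The argument also yields the Campi--Garatti upper bound for an arbitrary preferent compression function.
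\end{abstract}

\section{Introduction}

A certificate is a function on the state space whose values along a trajectory prove that the trajectory has some property, such as safety. When the dynamics are unknown, a certificate can be fitted to sampled trajectories, and one then needs to know how often it will fail on new ones. The main theorem of Rickard, Abate and Margellos \cite[Section~3.2]{RAM} answers this question without validation data. It bounds the failure probability through the size of a \emph{compression set}, a subset of the samples from which the learning algorithm returns the same certificate.

The proof in \cite{RAM} shows that a violating trajectory changes the compression set, and then invokes \cite[Theorem~7]{CG}, where the difficulty lies. The results of \cite{CG} continue the wait-and-judge theory of scenario optimization \cite{CG18,GC22} and are proved by dualizing an infinite-dimensional linear program. Paccagnan and Tirlea \cite{PT} recently gave an elementary proof of the one-sided bound \cite[Theorem~4]{CG}, which can be used instead. Theirs is the simplest earlier proof that we know. It replaces duality by two families of inequalities for a triangular array of probabilities. Table~\ref{tab:proofs} sets these routes beside ours.

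\begin{table}[ht]
\centering\small
\caption{Routes to the probabilistic guarantee.}
\label{tab:proofs}
\begin{tabular}{l|p{3.7cm}|p{3.7cm}|p{3.7cm}}
 & Campi--Garatti \cite{CG} & Paccagnan--Tirlea \cite{PT} & Theorem~\ref{thm:main}\\ \hline
Event studied & Change of compression & Change of compression & Certificate violation\\
Main object & Family of measures & Array of probabilities & One random variable\\
Main tool & Duality & Row and column inequalities & Markov's inequality
\end{tabular}
\end{table}

Our proof builds on three known ideas. The samples outside a fixed subset form an independent test set for whatever is learned from that subset; this is the basis of the classical compression bounds \cite{LW,FW}. For a stable algorithm, one may train on any superset of the compression set; this was exploited in \cite{BHMZ,HK}, with different resulting bounds. Finally, nonnegative statistics with mean at most one (e-values) can be averaged whatever their dependence \cite{VW}, in particular over sample splits \cite{WRB}. The subsets that pass our test are called \emph{successful} by Calafiore \cite{Cal1}, who also uses fixed splits to treat order-dependent algorithms and non-unique compression sets. To our knowledge, these ideas have not previously been combined to obtain the bounds of \cite{RAM,CG}.

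This paper contributes the following.
\begin{enumerate}
\item We prove the main theorem of \cite{RAM}, for both the property and the certificate, with one conditional expectation, one count of subsets and Markov's inequality (Section~\ref{sec:guar}). The non-associativity and non-concentrated mass assumptions of \cite{RAM} are not used.
\item We observe that the conclusion about the property alone needs no compression argument (Section~\ref{sec:direct}).
\item We recover \cite[Theorem~4]{CG} in full from the same proof (Section~\ref{sec:change}). The simplification is therefore not the result of treating a special case.
\end{enumerate}

\emph{Notation.} We write $[N]=\{1,\dots,N\}$, and $|S|$ for the cardinality of $S$. The expression $V\models\psi$ means that $V$ meets the condition $\psi$, and $V\not\models\psi$ that it does not. A negative power of zero is $+\infty$. As usual, all events and functions of the samples are assumed measurable.

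\section{Certificates}

This section recalls the setting of \cite{RAM}. Only Proposition~\ref{prop:cert} is used afterwards.

\subsection{Discrete-Time Dynamical Systems}

Let $X\subset\mathbb{R}^n$ be a bounded state space containing nonempty initial, goal and unsafe sets $X_I$, $X_G$ and $X_U$, where $X_G$ is compact and $X_U$ is disjoint from the other two. Each property below involves only some of these sets. For a horizon $T\ge1$, let $\Xi\subseteq X_I\times X^T$ be the set of trajectories $\xi=\{x(t)\}_{t=0}^T$ of the system $x(t+1)=f(x(t))$. The map $f$ plays no role in the proofs, so the dynamics may also be stochastic. The properties of interest are
\begin{align*}
\phi_{\rm reach}(\xi)&:\quad x(t)\in X_G\ \text{ for some } t\in\{0,\dots,T\},\\
\phi_{\rm safe}(\xi)&:\quad x(t)\notin X_U\ \text{ for all } t\in\{0,\dots,T\},
\end{align*}
and the reach-while-avoid property $\phi_{\rm RWA}(\xi)$, which asks that both hold and that $\xi$ stays in $X$.

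\subsection{Certificate Conditions}

For a continuous $V\colon\mathbb{R}^n\to\mathbb{R}$, put $a=\sup_{X_I}V$, $b=\inf_{X_U}V$ and $\Delta_t=V(x(t+1))-V(x(t))$. Fix $\delta>-\inf_{X_I}V$. Let $t_G$ be the first time at which $V(x(t))\le-\delta$, with $t_G=T$ if there is none. Each property has a trajectory-independent condition $\psi^s$ and a trajectory-dependent condition $\psi^\Delta(\xi)$.
\begin{itemize}
\item \emph{Reachability.} $\psi^s$ requires $V\le0$ on $X_I$, $V\ge-\delta$ on $\partial X_G$, $V>-\delta$ on $X\setminus X_G$, and $V>0$ outside $X$. $\psi^\Delta(\xi)$ requires $\Delta_t<-(a+\delta)/T$ for $0\le t<t_G$.
\item \emph{Safety.} $\psi^s$ requires $V\le0$ on $X_I$ and $V>0$ on $X_U$. $\psi^\Delta(\xi)$ requires $\Delta_t<(b-a)/T$ for $0\le t<T$.
\item \emph{Reach-while-avoid.} $\psi^s$ is the conjunction of the two conditions $\psi^s$ above. $\psi^\Delta(\xi)$ is that of reachability, together with $\Delta_t<(b+\delta)/T$ for $t_G\le t<T$.
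\end{itemize}
From now on $\phi$ is any of the three properties, and $\psi(\xi)$ abbreviates the corresponding $\psi^s\wedge\psi^\Delta(\xi)$.

\begin{prop}[Certificates]\label{prop:cert}
For each $\xi\in\Xi$, if $V\models\psi(\xi)$ then $\phi(\xi)$ holds.
\end{prop}

This is the telescoping argument of \cite{RAM}, applied to one trajectory at a time. Appendix~\ref{app:cert} includes it for completeness. Everything below holds for any pair $\phi,\psi$ with this implication.

\section{Data-Driven Certificates}

Let $\xi^1,\dots,\xi^N$ be independent trajectories with a common, arbitrary distribution $\PP$ on $\Xi$. An algorithm $\A$ maps a finite list of trajectories to a candidate certificate. For $S\subseteq[N]$, define
\[
V_S=\A(\{\xi^i\}_{i\in S}),\qquad r_S=\PP\{\xi\in\Xi: V_S\not\models\psi(\xi)\},
\]
where the samples are listed in their original order. We write $V_N$ and $r_N$ when $S=[N]$, and call $r_N$ the \emph{certificate risk}.

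\subsection{Problem Statement}

\begin{prob}[Risk Bound]
Given $\beta\in(0,1)$, compute from the samples a number that, with confidence at least $1-\beta$, bounds both the certificate risk $r_N$ and the property risk $\PP\{\xi\in\Xi:\neg\phi(\xi)\}$.
\end{prob}

The theorem of \cite{RAM} is stated for the property risk, while its proof gives the stronger bound on the certificate risk. We prove both.

\subsection{Probabilistic Guarantees}\label{sec:guar}

We express the notions of \cite{RAM} through indices, so that repeated trajectories need no special treatment.

\begin{defn}[Compression Set]\label{def:comp}
For $\C\subseteq S\subseteq[N]$, we call $\C$ a compression set of $S$ if $V_\C=V_S$.
\end{defn}

\begin{assum}[Preference]\label{ass:pref}
If $\C\subseteq S\subseteq[N]$ and $\C$ is not a compression set of $S$, then $\C$ is not a compression set of $S\cup\{i\}$ for any $i\in[N]\setminus S$.
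\end{assum}

This is the preference assumption of \cite{RAM}, imposed only when the added trajectory is one of the samples. The risk level is also that of \cite{RAM}. For $0\le k<N$ and $m\ge k$, put
\[
g_{k,m}(\varepsilon)=\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N},
\]
and let $\varepsilon(k,\beta,N)$ be the unique solution in $[k/N,1]$ (see Appendix~\ref{app:root}) of
\begin{equation}\label{eq:eps}
\frac{\beta}{2N}\sum_{m=k}^{N-1}g_{k,m}(\varepsilon)+\frac{\beta}{6N}\sum_{m=N+1}^{4N}g_{k,m}(\varepsilon)=1.
\end{equation}
Set $\varepsilon(N,\beta,N)=1$.

\begin{thm}[Probabilistic Guarantees]\label{thm:main}
Let $\A$ satisfy Assumption~\ref{ass:pref}, and let $\beta\in(0,1)$. With $\PP^N$-probability at least $1-\beta$, the following holds. For every compression set $\C_N$ of $[N]$ such that $V_N\models\psi(\xi^i)$ for all $i\in[N]\setminus\C_N$,
\begin{equation}\label{eq:main}
\PP\{\xi\in\Xi:\neg\phi(\xi)\}\le r_N\le\varepsilon(C_N,\beta,N),\qquad\text{where } C_N=|\C_N|.
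\end{equation}
In particular, if $\A$ returns a certificate that meets the conditions on all $N$ samples, as assumed in \cite{RAM}, then for any choice of compression set
\begin{equation}\label{eq:RAM}
\PP^N\big\{\PP\{\xi\in\Xi:\neg\phi(\xi)\}\le\varepsilon(C_N,\beta,N)\big\}\ge1-\beta.
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: Score every split.} For $S\subsetneq[N]$, say that $S$ \emph{passes} if $V_S\models\psi(\xi^i)$ for all $i\in[N]\setminus S$. Put
\[
W_S=\begin{cases}(1-r_S)^{|S|-N}&\text{if $S$ passes},\\ 0&\text{otherwise},\end{cases}
\qquad\quad
W=\frac1N\sum_{m=0}^{N-1}\frac{1}{\binom Nm}\sum_{|S|=m}W_S.
\]
Given the samples in $S$, the certificate $V_S$ is fixed, so by independence $S$ passes with probability $(1-r_S)^{N-|S|}$. The conditional mean of $W_S$ is thus $1$ if $r_S<1$, and $0$ if $r_S=1$. Being a weighted average of the $W_S$, the variable $W$ has mean at most one. By Markov's inequality, $W<1/\beta$ with probability at least $1-\beta$. Fix samples for which this holds.

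\emph{Step 2: Count the supersets of the compression set.} Let $\C_N$ be as in the statement and put $k=C_N$. The first inequality in \eqref{eq:main} follows from Proposition~\ref{prop:cert}. The second is trivial if $k=N$, so let $k<N$.

If $\C_N\subseteq S\subsetneq[N]$, then $\C_N$ is a compression set of $S$. Otherwise, adding the missing indices one at a time, Assumption~\ref{ass:pref} would show that it is not a compression set of $[N]$. Hence $V_S=V_{\C_N}=V_N$, so $S$ passes and $r_S=r_N$. Among the subsets of size $m\ge k$, the fraction that contain $\C_N$ is $\binom{N-k}{m-k}/\binom Nm=\binom mk/\binom Nk$. Keeping only these subsets in $W$ gives
\begin{equation}\label{eq:key}
\frac1N\sum_{m=k}^{N-1}g_{k,m}(r_N)\le W<\frac1\beta.
\end{equation}

\emph{Step 3: Compare with \eqref{eq:eps}.} Write $\varepsilon=\varepsilon(k,\beta,N)$. Since $\varepsilon\ge k/N$, for $m>N$ we have
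\[
g_{k,m}(\varepsilon)=\prod_{j=N+1}^{m}\frac{1-\varepsilon}{1-k/j}\le1.
\]
The second term of \eqref{eq:eps} is therefore at most $\beta/2$, and so
\begin{equation}\label{eq:level}
\frac1N\sum_{m=k}^{N-1}g_{k,m}(\varepsilon)\ge\frac{2-\beta}{\beta}>\frac1\beta.
\end{equation}
Each $g_{k,m}$ with $m<N$ is increasing on $[0,1]$, so \eqref{eq:key} and \eqref{eq:level} give $r_N<\varepsilon$.
\end{proof}

We add four comments on the statement and its proof.
\begin{enumerate}
\item The splits are only a device of the proof, and $\A$ never has to be run on them. If $\A$ is undefined on the empty list, then compression sets are nonempty and one sets $W_\emptyset=0$.
\item The appendix of \cite{RAM} checks preference for the particular compression set that the algorithm returns, and not for every set that meets Definition~\ref{def:comp}. The proof covers this reading unchanged. It uses only that the relation ``$\C$ is a compression set of $S$'' implies $V_\C=V_S$ and obeys Assumption~\ref{ass:pref}.
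\item The definition of $W$ does not mention compression sets. This is why we need no uniqueness, tie-breaking or invariance to the order of the samples. The certificate may even violate its conditions on $\C_N$, as can happen when discarded samples are placed in the compression set. Upper bounds of similar generality are known \cite{CG,Cal2}; what is new here is the proof.
\item Using the threshold $(2-\beta)/\beta$ in Step~1, as \eqref{eq:level} allows, raises the confidence to $1-\beta/(2-\beta)$ at the same risk level.
\end{enumerate}

\section{Comparison with Related Work}

\subsection{Direct Property Evaluation}\label{sec:direct}

Testing the property directly on the samples is discussed in \cite[Section~5.1]{RAM} as an alternative to the compression bound. In fact, the classical zero-failure test already implies \eqref{eq:RAM}, because the property risk does not depend on the samples.

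\begin{prop}[Property Risk]\label{prop:direct}
Let $p=\PP\{\xi\in\Xi:\neg\phi(\xi)\}$. For any algorithm $\A$ and any function $K$ of the samples with values in $\{0,\dots,N\}$,
\[
\PP^N\big\{V_N\models\psi(\xi^i)\text{ for all }i\in[N],\text{ and }p>\varepsilon(K,\beta,N)\big\}\le\beta.
\]
\end{prop}

\begin{proof}
The event is empty unless $p>\varepsilon:=\varepsilon(k,\beta,N)$ for some $k<N$. In that case, \eqref{eq:level} and the bound $g_{k,m}(\varepsilon)\le(1-\varepsilon)^{-N}$ for $m<N$ give $(1-p)^N\le(1-\varepsilon)^N\le\beta$. By Proposition~\ref{prop:cert}, the event requires all $N$ samples to satisfy $\phi$, which has probability $(1-p)^N$.
\end{proof}

This shortcut does not apply to $r_N$, which depends on the samples. The bound on $r_N$ is thus the substantial part of the result of \cite{RAM}, and for this reason Theorem~\ref{thm:main} includes it.

\subsection{Change of Compression as in \cite{CG,PT}}\label{sec:change}

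The derivation of \eqref{eq:key} uses nothing about trajectories or certificates. It therefore also proves the general result treated in \cite{PT}. Here $\Xi$ may be any sample space, and unions and inclusions are those of multisets.

\begin{prop}[Theorem 4 in \cite{CG}]\label{prop:CG}
Let $c$ map each finite multiset $U$ to a sub-multiset, with $c(U')=c(U)$ whenever $c(U)\subseteq U'\subseteq U$. For $k<N$, let $\varepsilon_k\in(0,1)$ solve $\frac1N\sum_{m=k}^{N-1}g_{k,m}(\varepsilon_k)=1/\beta$, and let $\varepsilon_N=1$. Then, with probability at least $1-\beta$, the multiset $D=\{\xi^i\}_{i=1}^N$ satisfies
\[
\PP\{\xi\in\Xi: c(c(D)\cup\{\xi\})\ne c(D)\}\le\varepsilon_{|c(D)|}.
\]
\end{prop}

\begin{proof}
Take $\A=c$, and let $U\models\psi(\xi)$ mean that $c(U\cup\{\xi\})=U$. The probability to be bounded is then $r_N$. Let $\C_N$ be any set of indices whose samples form $c(D)$. The hypothesis on $c$ gives $V_S=V_N$ for $S\supseteq\C_N$, and $V_N\models\psi(\xi^i)$ for $i\notin\C_N$. These are the two facts behind \eqref{eq:key}. If $W<1/\beta$ and $k=|c(D)|<N$, that inequality gives $r_N<\varepsilon_k$. The case $k=N$ is trivial.
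\end{proof}

We can now compare the two elementary proofs of this same statement.
\begin{enumerate}
\item The proof in \cite[Section~4.1]{PT} decomposes the failure event by compression size. It introduces the probability $p_{k,m}$ that the first $m$ samples compress to the first $k$ while the risk exceeds $\varepsilon_k$. A disjointness and exchangeability argument gives $\sum_k\binom mk p_{k,m}\le1$. A separate argument gives $p_{k,m+1}\le(1-\varepsilon_k)p_{k,m}$, and the two families are then combined. Disjointness requires distinct samples, so distributions with atoms need a further step.
\item Our proof weights the sizes $m=0,\dots,N-1$ equally, as the bound of \cite{CG,PT} does, and reaches the same polynomial. It has no decomposition by compression size, disjointness argument, recursion in $m$ or separate treatment of atoms. The only distributional fact it uses is that a fixed certificate with risk $r$ passes $j$ independent tests with probability $(1-r)^j$.
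\item To deduce the theorem of \cite{RAM} from \cite{PT}, one must also work with a single-valued preferent compression function, relate certificate violation to a change of compression, and compare the two risk levels. Only the last task remains in our proof, as Step~3. The inequality $\varepsilon_k\le\varepsilon(k,\beta,N)$ that it yields is already stated in \cite[Proposition~8]{CG}.
\item The two-sided result \cite[Theorem~7]{CG} also contains a lower bound on the probability of a change of compression. That half is not used in \cite{RAM}, and we do not reprove it.
\end{enumerate}

\section{Conclusions}

The guarantee of \cite{RAM} is a hold-out bound averaged over the splits of the data. Preference ensures that every training set containing a compression set returns the learned certificate, and the binomial ratios in the first sum of \eqref{eq:eps} are the proportions of such training sets. This gives a direct proof at the original risk level, with preference as the only structural assumption on the algorithm.

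\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:cert} -- Certificates}\label{app:cert}

In all three cases $V(x(0))\le a\le0$. Where $\delta$ and $b$ occur, we also have $\delta>-a\ge0$ and $b\ge0$.

\emph{Reachability.} Suppose that $V(x(t))>-\delta$ for all $t\le T$. Then $t_G=T$, and summing the increments gives $V(x(T))<a-(a+\delta)=-\delta$, a contradiction. Hence $V(x(t_G))\le-\delta$. By $\psi^s$, we have $V>-\delta$ everywhere outside $X_G$, so $x(t_G)\in X_G$.

\emph{Safety.} The initial state lies in $X_I$, and so not in $X_U$. For $1\le t\le T$, summing the increments gives $V(x(t))<a+\frac tT(b-a)\le b$, so $x(t)\notin X_U$.

\emph{Reach-while-avoid.} As for reachability, $V(x(t_G))\le-\delta$ and $x(t_G)\in X_G$. The increments before $t_G$ are negative, so $V(x(t))\le0$ for $t\le t_G$. For $t>t_G$, we have $V(x(t))<-\delta+\frac{t-t_G}{T}(b+\delta)\le b$. In both cases $x(t)\notin X_U$. The trajectory stays in $X$ because $\Xi\subseteq X_I\times X^T$. \qed

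\subsection{The Risk Level Is Well Defined}\label{app:root}

Let $k<N$. For $m>k$,
\[
\frac{g_{k,m}(k/N)}{g_{k,m-1}(k/N)}=\frac{1-k/N}{1-k/m},
\]
which is at least one for $m\le N$ and at most one for $m>N$. Hence $g_{k,m}(k/N)\le g_{k,N}(k/N)=1$ for all $m\ge k$. The left-hand side of \eqref{eq:eps} is therefore at most $\beta<1$ at $\varepsilon=k/N$. As a positive combination of integer powers of $1-\varepsilon$, it is continuous and convex on $[k/N,1)$, and it tends to $+\infty$ as $\varepsilon\to1$. It thus equals one at exactly one point. \qed

\end{document}
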